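# Recursive Outer Approximation of Minkowski Sums of Matrix Ellipsoids: Optimal Rules and Their Cost in Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Minkowski sum of matrix ellipsoids can be enclosed efficiently in one matrix ellipsoid of small volume when all summands are known in advance. In real time they arrive one by one, and each new ellipsoid must contain the sum of its predecessor and the new summand. This paper determines how much volume such a recursion must lose. Let $\rho$ and $\rho_*$ be the volume radii of the recursive and the optimal batch approximation, relative to the initial ellipsoid. We give an update rule with $\rho\le\rho_*^2$ for all dimensions and any number of summands, and show that no smaller exponent works in all dimensions. For $2\times2$ matrices the optimal exponent is $3/2$. For ordinary ellipsoids, a second rule gives $\rho\le\rho_*(1+\frac12\log\rho_*)^{1/2}$. The logarithm is necessary already in the plane, and $\frac12$ is the best dimension-free constant. The customary recursion, which minimizes the volume at each step, satisfies neither of these two inequalities.

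## I. Introduction

Ellipsoidal bounding methods are usually run as recursions. The current bound is added to the set of possible new disturbances, the sum is enclosed in an ellipsoid, and the individual summands are forgotten. A standard choice is the enclosing ellipsoid of least volume at each step [3]–[5].

In data-driven control the uncertain quantity is a $q\times r$ matrix, and many noise models are Minkowski sums of matrix ellipsoids. Kaminaga and Sasahara [1], motivated in part by real-time use, enclose such a sum in a family of matrix ellipsoids with one scalar weight per summand. They minimize the trace in closed form and treat the volume by a majorization-minimization algorithm. They later showed that the volume problem is convex in the logarithms of the weights [2].

However, the volume-optimal weight of each summand depends on all the others, including those that have not yet arrived. This raises a question that, to our knowledge, has not been studied: *how close can any recursion come to the batch volume?*

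We answer it with two update rules and matching lower bounds. The table shows the worst-case volume radius $\rho$ in terms of the batch value $\rho_*$. Its last two columns are lower bounds, stated up to lower-order factors.

| Size | Achieved here | Every recursion | Stepwise volume minimization |
|---|---|---|---|
| $r=1,\ q\ge2$ | $\rho_*\sqrt{1+\frac12\log\rho_*}$ | $\rho_*\sqrt{c_q\log\rho_*}$, with $0.26<c_q\uparrow\frac12$ | $\rho_*^{2q/(q+1)}$ |
| $q=r=2$ | $\rho_*^{3/2}\sqrt{1+\log\rho_*}$ | $\rho_*^{3/2}$ | $\rho_*^{3/2}$ |
| $q,r$ large | $\rho_*^2$ | $\rho_*^{2-\varepsilon}$ | $\rho_*^{r}$ if $q>r$ |

Thus recursion is nearly free for vectors, provided the right rule is used, whereas for matrices it can square the volume growth.

Several ideas come from online algorithms. For line segments, our vector rule is a variant of the online $\ell_1$ Lewis weights of Woodruff and Yasuda [6], whose sum is bounded through the dimension, the number of segments, and a condition number. Streaming enclosures of convex hulls, rather than sums, are studied in [7]. What we add in the vector case is a bound in terms of the volume alone, for summands of any rank, with the optimal constant and a matching lower bound.

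Our matrix rule carries over to determinants the equal-payment principle for covering problems [8], [9]. The matrix lower bounds rest on an embedding of online vertex cover [10]. Tang and Zhang [11], building on the blueprint method of Assadi, Jiang and Xiang, proved that the ratio 2 is optimal for that problem under edge arrivals. We need a normalized form of their bound and prove it in the Appendix, without claiming priority for it.

Section II collects preliminaries, and Section III states the problem. Section IV reduces every recursion to a choice of scalar weights. Sections V and VI give the update rules and the lower bounds. Section VII treats stepwise volume minimization, and Section VIII concludes.

### Notation

We write $\|u\|_A=(u^\top Au)^{1/2}$ for $A\succeq0$, $\|\cdot\|$ for the spectral norm, $\oplus$ for the Minkowski sum, and $e_i$ for the standard basis vectors. The orthogonal projector onto a set $U$ of coordinates is $\Pi_U$. Logarithms are natural.

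## II. Preliminaries

### A. Matrix Ellipsoids

For positive semidefinite $A\in\mathbb R^{q\times q}$ and $B\in\mathbb R^{r\times r}$, let
$$\mathcal E(A,B)=\{A^{1/2}SB^{1/2}\mid S\in\mathbb R^{q\times r},\ \|S\|\le1\}.$$
These sets are the centered summands of [1], with the linear transformations absorbed into $A$ and $B$. We have $\mathcal E(A/c,cB)=\mathcal E(A,B)$ for $c>0$, and
$$\max_{X\in\mathcal E(A,B)}u^\top Xv=\|u\|_A\|v\|_B. \tag{1}$$
If $Q,R\succ0$, then $X\in\mathcal E(Q,R)$ if and only if $u^\top Xv\le\|u\|_Q\|v\|_R$ for all $u,v$. The *volume radius* of $\mathcal E(Q,R)$ is
$$\left(\frac{\operatorname{vol}\mathcal E(Q,R)}{\operatorname{vol}\mathcal E(I,I)}\right)^{1/(qr)}=(\det Q)^{1/(2q)}(\det R)^{1/(2r)}.$$

### B. Batch Approximation

Consider $\mathcal E_0\oplus\mathcal W_1\oplus\dots\oplus\mathcal W_K$. Here $\mathcal E_0$ is a matrix ellipsoid with nonempty interior, and $\mathcal W_t=\mathcal E(A_t,B_t)$ with $A_t,B_t\neq0$. Invertible maps $X\mapsto FXG$ preserve volume ratios, so we take $\mathcal E_0=\mathcal E(I,I)$.

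For positive weights $\beta_1,\dots,\beta_K$, put
$$Q(\beta)=I+\sum_{t=1}^K A_t/\beta_t,\qquad R(\beta)=I+\sum_{t=1}^K\beta_tB_t .$$
The ellipsoids $\mathcal E(Q(\beta),R(\beta))$ contain the sum. They form the family of [1, Theorem 6], with the weight of $\mathcal E_0$ normalized to 1. We denote their volume radii by $\rho(\beta)$ and define the *batch optimum*
$$\rho_*=\inf_\beta\rho(\beta)\ge1.$$
By [2, Theorem 5.1], $\log\rho(\beta)$ is convex in $(\log\beta_1,\dots,\log\beta_K)$. Hence the entrywise geometric mean satisfies
$$\rho\big(\sqrt{\beta\beta'}\big)\le\sqrt{\rho(\beta)\rho(\beta')}. \tag{2}$$

## III. Problem Formulation

A *recursive scheme* produces matrix ellipsoids $\mathcal E_1,\mathcal E_2,\dots$ such that
$$\mathcal E_t\supseteq\mathcal E_{t-1}\oplus\mathcal W_t ,$$
where $\mathcal E_t$ is a function of $\mathcal W_1,\dots,\mathcal W_t$. We place no limit on its memory or computing time. Restricting to centered ellipsoids loses nothing, because a symmetric set contained in a translate of $\mathcal E(Q,R)$ is contained in $\mathcal E(Q,R)$.

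Let $\rho$ be the volume radius of $\mathcal E_K$. We seek the best bound on $\rho$ in terms of $\rho_*$ that holds for all $K$ and all summands. In particular, let $\gamma(q,r)$ be the infimum of the exponents $\gamma$ for which some scheme guarantees $\rho\le C\rho_*^\gamma$, with $C$ independent of the sequence.

The matrix cube theorem [12] implies that $\rho_*$ is at most $\pi/2$ times the least volume radius of any enclosing matrix ellipsoid. The exponents are therefore the same for either benchmark. Our proofs do not use this fact.

## IV. Parameterization of Recursive Schemes

For two summands, the family of [1] is exhaustive. The proof is the convexity argument behind the S-lemma with two constraints [13].

**Lemma 1.** *Let $Q,R,Q',R'\succ0$, and let $A,B\succeq0$ be nonzero. Then $\mathcal E(Q,R)\oplus\mathcal E(A,B)\subseteq\mathcal E(Q',R')$ if and only if $\mathcal E(Q+A/\alpha,R+\alpha B)\subseteq\mathcal E(Q',R')$ for some $\alpha>0$.*

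*Proof.* By (1), the first inclusion is equivalent to
$$\|u\|_Q\|v\|_R+\|u\|_A\|v\|_B\le\|u\|_{Q'}\|v\|_{R'}\quad\text{for all }u,v. \tag{3}$$
Sufficiency follows from the Cauchy–Schwarz inequality.

For necessity, let $\mathcal P$ be the set of $a\in\mathbb R^2_+$ with $a\le(\|u\|_Q^2,\|u\|_A^2)$ for some $u$ satisfying $\|u\|_{Q'}=1$. This set is compact. It is also convex. Indeed, the map $u\mapsto(\|u\|_Q^2,\|u\|_A^2)$ sends the $Q'$-unit circle of any plane onto a possibly degenerate ellipse, and every point on a chord of an ellipse is dominated by a point of the ellipse. Define $\mathcal P'$ in the same way from $R,B,R'$.

By (3), all $a\in\mathcal P$ and $b\in\mathcal P'$ satisfy
$$\inf_{\beta_1,\beta_2>0}\sum_{k=1}^2(a_k/\beta_k+\beta_kb_k)=2\sum_{k=1}^2\sqrt{a_kb_k}\le2 .$$
Put $g(\beta)=\max_{a\in\mathcal P}\sum_k a_k/\beta_k$ and $g'(\beta)=\max_{b\in\mathcal P'}\sum_k\beta_kb_k$. Sion's minimax theorem gives $\inf(g+g')\le2$. The infimum is attained, since $g+g'\to\infty$ when some $\beta_k$ tends to $0$ or $\infty$.

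At a minimizer $gg'\le1$, and after rescaling $\beta$ both factors are at most 1. This means $Q/\beta_1+A/\beta_2\preceq Q'$ and $\beta_1R+\beta_2B\preceq R'$. Take $\alpha=\beta_2/\beta_1$. ∎

A *weight rule* starts from $Q_0=I$ and $R_0=I$, chooses $\alpha_t>0$ as a function of $\mathcal W_1,\dots,\mathcal W_t$, and sets
$$Q_t=Q_{t-1}+A_t/\alpha_t,\qquad R_t=R_{t-1}+\alpha_tB_t .$$

**Corollary 2.** *Every weight rule defines a recursive scheme $\mathcal E(Q_t,R_t)$. Conversely, for every recursive scheme there is a weight rule with $\mathcal E(Q_t,R_t)\subseteq\mathcal E_t$ for all $t$.*

*Proof.* The first claim is the sufficiency in Lemma 1. For the second, suppose $\mathcal E(Q_{t-1},R_{t-1})\subseteq\mathcal E_{t-1}$. Then $\mathcal E_t$ contains $\mathcal E(Q_{t-1},R_{t-1})\oplus\mathcal W_t$, and Lemma 1 supplies $\alpha_t$. ∎

## V. Update Rules

### A. Trace Criterion

The trace-optimal batch weights are proportional to $(\operatorname{tr}A_t/\operatorname{tr}B_t)^{1/2}$ [1, Proposition 7]. They can be assigned on arrival, so recursion costs nothing under this criterion, as in the vector case [4].

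### B. Volume Criterion for Matrices

The *balanced rule* chooses $\alpha_t$ so that both shape matrices contribute equally to the growth in volume:
$$\frac1q\log\det\big(I+Q_{t-1}^{-1}A_t/\alpha_t\big)=\frac1r\log\det\big(I+\alpha_tR_{t-1}^{-1}B_t\big). \tag{4}$$
As $\alpha_t$ increases, the left side decreases from $\infty$ to $0$ and the right side increases from $0$ to $\infty$. The solution is therefore unique. Finding it takes two eigenvalue computations and a scalar bisection.

**Theorem 3.** *The balanced rule satisfies $\rho\le\rho_*^2$ for all $q$, $r$, and $K$.*

*Proof.* Let $d_t$ be the common value in (4), so that $\log\rho=\sum_td_t$. Fix any weights $\beta$. Let $J=\{t\mid\alpha_t\ge\beta_t\}$ and
$$P_t=I+\sum_{s\in J,\ s\le t}A_s/\alpha_s .$$
Since $P_{t-1}\preceq Q_{t-1}$, every $t\in J$ satisfies
$$q\,d_t\le\log\det\big(I+P_{t-1}^{-1}A_t/\alpha_t\big)=\log\det P_t-\log\det P_{t-1}.$$
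Moreover, $P_K\preceq Q(\beta)$ by the definition of $J$. Hence
$$\sum_{t\in J}d_t\le\frac1q\log\det Q(\beta).$$
For $t\notin J$ we have $\alpha_tB_t\preceq\beta_tB_t$. The same argument, applied to the right side of (4), gives
$$\sum_{t\notin J}d_t\le\frac1r\log\det R(\beta).$$
Adding the two bounds yields $\log\rho\le2\log\rho(\beta)$. ∎

### C. Volume Criterion for Vectors

Let $r=1$, and normalize $B_t=1$. The *vector rule* takes the unique $\alpha_t>0$ with
$$4\alpha_t=\frac1q\log\det\big(I+Q_{t-1}^{-1}A_t/\alpha_t\big). \tag{5}$$
In contrast to (4), the scalar $R_t$ now grows only logarithmically in $\det Q_t$.

**Theorem 4.** *For $r=1$ and all $q$ and $K$, the vector rule satisfies*
$$\rho\le\rho_*\sqrt{1+\tfrac12\log\rho_*}.$$

*Proof.* Let $D=\frac1q\log\det Q_K$. Summing (5) gives $R_K=1+D/4$, so $\rho^2=(1+D/4)e^D$. It suffices to show that $e^{D/2}\le\rho(\beta)$ for every $\beta$.

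Write $\tau=\frac1q\operatorname{tr}$ and $\tilde X=Q(\beta)^{-1/2}XQ(\beta)^{-1/2}$. Fix $t\ge1$, and put $P_s=\tilde Q_{t-1}+s\tilde A_t/\alpha_t$ for $0\le s\le1$. By (5),
$$\int_0^1\tau(P_s^{-1}\tilde A_t)\,ds=\frac{\alpha_t}{q}\log\frac{\det P_1}{\det P_0}=4\alpha_t^2 .$$
Applying the Cauchy–Schwarz inequality first to the trace and then to the integral, we obtain
$$
\begin{aligned}
\tau(\tilde Q_t^{1/2})-\tau(\tilde Q_{t-1}^{1/2})
&=\frac1{2\alpha_t}\int_0^1\tau(P_s^{-1/2}\tilde A_t)\,ds\\
&\le\frac{\tau(\tilde A_t)^{1/2}}{2\alpha_t}\int_0^1\tau(P_s^{-1}\tilde A_t)^{1/2}\,ds
\ \le\ \tau(\tilde A_t)^{1/2}.
\end{aligned}
$$
Set $A_0=I$ and $\beta_0=1$. By concavity, $\tau(\tilde Q_0^{1/2})\le\tau(\tilde A_0)^{1/2}$. Summing over $t$ and using $\sum_{t=0}^K\tilde A_t/\beta_t=I$ gives
$$\tau(\tilde Q_K^{1/2})\le\sum_{t=0}^K\tau(\tilde A_t)^{1/2}\le\Big(\sum_{t=0}^K\beta_t\Big)^{1/2}\Big(\sum_{t=0}^K\frac{\tau(\tilde A_t)}{\beta_t}\Big)^{1/2}=R(\beta)^{1/2}.$$
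By the arithmetic–geometric mean inequality, the left side is at least
$$(\det\tilde Q_K)^{1/(2q)}=e^{D/2}(\det Q(\beta))^{-1/(2q)}.$$
Hence $e^{D/2}\le\rho(\beta)$. ∎

Running this rule on both sides improves on Theorem 3 for the smallest matrices.

**Corollary 5.** *For $q=r=2$, some weight rule satisfies $\rho\le\rho_*^{3/2}\sqrt{1+\log\rho_*}$.*

*Proof.* Apply the vector rule to the matrices $\|B_t\|A_t$. Call its weights $w_t$, and let $\rho_1$ be the batch optimum of this vector problem. The weights $\alpha_t=w_t/\|B_t\|$ give the same left shape matrix, and $R(\alpha)\preceq(1+\sum_t w_t)I$. Thus
$$\rho(\alpha)\le\rho_1\sqrt{1+\tfrac12\log\rho_1}.$$
Exchanging the two sides defines $\alpha'$ and $\rho_2$ with the same property.

Fix $\beta$, and let $a=\det Q(\beta)\ge1$ and $b=\det R(\beta)\ge1$. Since
$$1+\sum_t\beta_t\|B_t\|\le1+\operatorname{tr}(R(\beta)-I)\le b,$$
the weights $\beta_t\|B_t\|$ show that $\rho_1^2\le a^{1/2}b$. Likewise $\rho_2^2\le ab^{1/2}$. As $\rho(\beta)=(ab)^{1/4}$ and $\beta$ is arbitrary, we get $\rho_1\rho_2\le\rho_*^3$ and $\rho_1,\rho_2\le\rho_*^2$. By (2), the rule $\sqrt{\alpha_t\alpha'_t}$ has the stated bound. ∎

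## VI. Lower Bounds

By Corollary 2, it suffices to prove the lower bounds for weight rules.

### A. Vectors

Define
$$c_q=\frac e2\left(\frac{q-1}{q+1}\right)^{(q+1)/2}.$$
This sequence increases from $c_2=0.261\ldots$ to $\frac12$.

**Theorem 6.** *Let $r=1$ and $q\ge2$. If a recursive scheme satisfies $\rho^2\le c\,\rho_*^2\log\rho_*$ whenever $\rho_*$ is sufficiently large, then $c\ge c_q$.*

The idea is to lengthen the axes in turn, each for a random time. A good enclosure puts substantial weight on the last few segments of each phase, but the scheme cannot tell which segments these are.

*Proof.* Fix $\delta>0$ and an integer $d\ge1$. Put $\nu=(q-1)/2$ and $\theta=(q-1)/(q+1)$.

*Step 1: the summands.* Maintain lengths $\ell_1,\dots,\ell_q$, initially 1. A step on coordinate $i$ multiplies $\ell_i$ by $e^\delta$ and presents $A_t=\Delta^2e_ie_i^\top$, where $\Delta$ is the increase in $\ell_i$. The total sum is then the unit ball plus the box with half-lengths $\ell_i-1$.

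Phase $n=1,2,\dots$ acts on coordinate $n$ modulo $q$ and has $L_n=d-1+G_n$ steps. The $G_n$ are independent geometric variables on $\{1,2,\dots\}$ with success probability $\theta^n$. Let $t_n$ be the last step of phase $n$. We evaluate $\rho$, $\rho_*$, and $\lambda=\frac1q\sum_i\log\ell_i$ at time $t_n$. All $o(1)$ terms below are deterministic and refer to $n\to\infty$.

*Step 2: the batch optimum.* Let $\omega=\min_i\ell_i\ge e^{\delta\lfloor n/q\rfloor}$. The sum contains a ball of radius $\omega$, so $\rho_*\ge\omega$. The hypothesis therefore applies to every realization once $n$ is large.

Give the segments on each axis total weight $\omega$, in proportion to their lengths. This yields
$$\rho_*^2\le(1+q\omega)\prod_i(1+\ell_i^2/\omega)^{1/q}\le(1+o(1))\,q\,e^{2\lambda}. \tag{6}$$
Since $\lambda=\frac\delta q\sum_{j\le n}L_j$, it follows that
$$\mathbb E\log\rho_*\le(1+o(1))\frac{\delta\,\theta^{-n}}{q(1-\theta)}. \tag{7}$$

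*Step 3: the weight rule.* Put $h_t=\alpha_t/R_t\in(0,1)$, and let $H_n$ be the sum of $h_t$ over phase $n$. Then $\log(R_{t_n}/R_{t_{n-1}})\ge H_n$. Define
$$\sigma=\sum_{k=0}^{d-1}(1-e^{-\delta})^2e^{-2\delta k},\qquad w_k=\frac{(1-e^{-\delta})^2e^{-2\delta k}}{\sigma},\qquad \bar h_n=\sum_{k=0}^{d-1}w_kh_{t_n-k}.$$
Suppose phase $n$ acts on coordinate $i$. Its last $d$ steps and Jensen's inequality give
$$(Q_{t_n})_{ii}\ge\sigma\ell_i^2\sum_{k=0}^{d-1}\frac{w_k}{\alpha_{t_n-k}}\ge\frac{\sigma\ell_i^2}{R_{t_n}\bar h_n}.$$
The matrix $Q_t$ is diagonal, and the last $q$ phases act on distinct coordinates. Applying this bound to each of them gives, for $n\ge q$,
$$2\log\rho-2\lambda\ge\log\sigma+\frac1q\sum_{k=0}^{q-1}\Big[(q-1-k)H_{n-k}+\log\frac1{\bar h_{n-k}}\Big]. \tag{8}$$
Both terms in each bracket are nonnegative. The hypothesis and (7) thus imply that $\eta_n=\mathbb EH_n$ is finite for all large $n$.

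*Step 4: the end of a phase is unpredictable.* The value of $h_t$ that the rule would use at the $s$th step of phase $n$ depends only on $s$ and the earlier phases. It is therefore independent of $L_n$. Also,
$$\Pr(L_n=s+k)\le\theta^n\Pr(L_n\ge s)\quad\text{for all }k\ge0.$$
Multiplying by the mean of that value and summing over $s$ gives $\mathbb Eh_{t_n-k}\le\theta^n\eta_n$ for $k<d$. Hence $\mathbb E\bar h_n\le\theta^n\eta_n$. The inequality $\log(1/h)\ge1+\log z-zh$, with $z=\nu\theta^{-n}$, now yields
$$\mathbb E\log(1/\bar h_n)\ge1+\log(\nu\theta^{-n})-\nu\eta_n. \tag{9}$$

*Step 5: telescoping.* Combining (6), (8), and (9), we obtain
$$\mathbb E\log\frac{\rho^2}{\rho_*^2}\ge\log\frac{e\sigma\nu\,\theta^{\nu-n}}{q}+\frac1q\sum_{k=0}^{q-1}(\nu-k)\eta_{n-k}-o(1).$$
The middle term equals $\Psi_n-\Psi_{n-1}$, where
$$\Psi_n=\frac1{2q}\sum_{k=0}^{q-1}(k+1)(q-1-k)\,\eta_{n-k}\ge0 .$$
Since $\Psi_n\ge0$, we have $\limsup_n(\Psi_n-\Psi_{n-1})\ge0$.

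On the other hand, the hypothesis and Jensen's inequality bound the left side by $\log(c\,\mathbb E\log\rho_*)$. Using (7) and $\nu(1-\theta)=\theta$, we conclude that
$$c\ge e\,\frac\sigma\delta\,\theta^{\nu+1}.$$
Let $d\to\infty$, so that $\sigma\to\tanh(\delta/2)$, and then let $\delta\to0$. This gives $c\ge c_q$. ∎

For large $\rho_*$, the guarantee of the vector rule is therefore within a factor $1.39$ of the best possible in every dimension $q\ge2$. This factor tends to 1 as $q\to\infty$.

### B. Matrices

Choose disjoint nonempty blocks of rows and disjoint nonempty blocks of columns, and regard them as the two sides of a bipartite graph. A row block $U$ has cost $c(U)=|U|/q$, and a column block $V$ has cost $c(V)=|V|/r$. For a parameter $M>1$, encode the edge $(U,V)$ by the summand
$$\mathcal E(\Pi_U,M^2\Pi_V). \tag{10}$$

An *online fractional cover* assigns values $y_v\ge0$ to the vertices. The values depend only on the edges presented so far and never decrease. They satisfy $y_U+y_V\ge1$ from the moment the edge $(U,V)$ is presented.

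**Lemma 7.** *For every weight rule and every $M>1$, there is an online fractional cover such that $\log\rho=\log M\sum_vc(v)y_v$ on all sequences of summands (10). If a sequence of $K$ edges has a vertex cover $\mathcal C$ of total cost $c(\mathcal C)$, then $\rho_*\le(K+1)M^{c(\mathcal C)}$.*

*Proof.* The matrices $Q_t$ and $R_t$ are diagonal, constant on each block, and equal to 1 outside the blocks. Write the entry on block $v$ as $M^{2y_v}$. The edge $(U,V)$ adds $1/\alpha_t$ on $U$ and $\alpha_tM^2$ on $V$, so afterwards $y_U+y_V\ge1$. This proves the first claim.

For the second, take $\beta_t=M^{-2}$ if the row block of edge $t$ lies in $\mathcal C$, and $\beta_t=1$ otherwise. The diagonal entries of $Q(\beta)$ and $R(\beta)$ are then at most $(K+1)M^2$ on $\mathcal C$ and at most $K+1$ elsewhere. ∎

**Theorem 8.**

*(a) For all $q,r\ge2$, we have $\gamma(q,r)\ge19/13$. If $q$ and $r$ are even, then $\gamma(q,r)\ge3/2$. Sequences of two summands suffice.*

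*(b) For every $\varepsilon\in(0,1)$ there are $n_0$ and $K_0$ with the following property. If $q,r\ge n_0$, then for every scheme and every $M>1$, some sequence of at most $K_0$ summands (10) has*
$$\rho\ge M^{1-\varepsilon},\qquad\rho_*\le(K_0+1)M^{1/2+\varepsilon}.$$

*Consequently, $\gamma(2,2)=3/2$, and $\gamma(q,r)\to2$ as $\min(q,r)\to\infty$.*

*Proof.* (a) Let $U$ consist of $\lfloor q/2\rfloor$ rows and $V$ of $\lfloor r/2\rfloor$ columns, with complements $U'$ and $V'$. The costs $a=c(U)$ and $b=c(V)$ lie between $1/3$ and $1/2$.

Present $(U,V)$. Since $y_U+y_V\ge1$, either $y_V\ge a^2/(a^2+b^2)$ or $y_U\ge b^2/(a^2+b^2)$. In the first case, present $(U,V')$. The block $U$ covers both edges, so $\rho_*\le3M^a$. Because $c(V')\ge a$, the final fractional cover costs at least
$$a(y_U+y_{V'})+by_V\ge a\Big(1+\frac{ab}{a^2+b^2}\Big).$$
The second case is symmetric, with the edge $(U',V)$. Letting $M\to\infty$ gives $\gamma(q,r)\ge1+ab/(a^2+b^2)$. This is at least $19/13$, and it equals $3/2$ when $a=b$.

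(b) Apply Proposition A of the Appendix with $\varepsilon/2$, obtaining $n$ and $K_0$. Use $n$ row blocks of size $\lfloor q/n\rfloor$ and $n$ column blocks of size $\lfloor r/n\rfloor$. If $q,r\ge2n/\varepsilon$, every cost lies between $(1-\varepsilon/2)/n$ and $1/n$. On some edge sequence, the fractional cover of Lemma 7 then costs at least $(1-\varepsilon/2)^2\ge1-\varepsilon$. The same sequence has a vertex cover of cost at most $1/2+\varepsilon$.

The last assertion follows from (a), (b), Theorem 3, and Corollary 5. ∎

The loss does not depend on having large summands. It also accumulates from many bounded ones.

**Corollary 9.** *Suppose $\mathcal W_t\subseteq\mathcal E_0$ for all $t$. Then some weight rule guarantees $\rho/\rho_*\le\sqrt{K+1}$. For $r=1$, the vector rule guarantees $\rho/\rho_*\le(1+\frac12\log(K+1))^{1/2}$. For every $\varepsilon\in(0,\frac12)$ and all sufficiently large $q,r$, no scheme guarantees $\rho/\rho_*=O(K^{1/2-\varepsilon})$.*

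*Proof.* The assumption means $\|A_t\|\|B_t\|\le1$. The weights $\alpha'_t=\|A_t\|$ therefore give $\rho_*\le\rho(\alpha')\le K+1$, and Theorem 4 yields the claim for $r=1$. By (2) and Theorem 3, the geometric mean of $\alpha'$ and the balanced weights has $\rho\le\rho_*\sqrt{K+1}$.

For integer $M$, the summand (10) is the sum of $M$ copies of $\mathcal E(\Pi_U,\Pi_V)\subseteq\mathcal E_0$. A scheme for bounded summands thus defines a scheme for the summands (10). Theorem 8(b), applied with $\varepsilon/3$, gives a sequence with $K\le K_0M$ and $\rho/\rho_*\ge M^{1/2-2\varepsilon/3}/(K_0+1)$. Let $M\to\infty$. ∎

## VII. Comparison with Stepwise Volume Minimization

The *stepwise scheme* takes $\mathcal E_t$ of least volume among the matrix ellipsoids containing $\mathcal E_{t-1}\oplus\mathcal W_t$. By Lemma 1, it amounts to solving the volume problem of [1], [2] for two summands at each step. We compare it with the new rules on two explicit inputs.

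**Proposition 10.** *The stepwise scheme has the following behavior.*

*(a) Let $r=1$ and $A_t=e_1e_1^\top$ for all $t$. As $K\to\infty$, we have $\rho\ge K^{2/(q+1)-o(1)}$, while $\rho_*=O(K^{1/q})$.*

*(b) Let $q>r$ and $\mathcal W_t=\mathcal E(e_te_t^\top,M^2e_1e_1^\top)$ for $t=1,\dots,q$, with $M>1$. Then $\rho\ge(1-r/q)^{q/2}M$, while $\rho_*\le(q+1)M^{1/r}$.*

*Proof.* In both cases, step $t$ multiplies one diagonal entry of $Q$ by $1/(1-u_t)$ and multiplies $R_{11}$ by $1/(1-u'_t)$, where $u_t,u_t'\in(0,1)$. Setting the derivative of the log-volume with respect to $\log\alpha_t$ to zero gives $u_t/q=u'_t/r$.

(a) Before step $t$, containment gives $Q_{11}R\ge t^2$. Therefore
$$\frac{u_t}{1-u_t}\cdot\frac{u'_t}{1-u'_t}=\frac1{Q_{11}R}\to0,$$
and so $u_t\to0$. Since $Q_{11}R\to\infty$, it follows that $\log R=(1/q+o(1))\log Q_{11}$. Hence
$$2\log\rho=\log R+\frac1q\log Q_{11}=\Big(\frac2{q+1}+o(1)\Big)\log(Q_{11}R),$$
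which gives the lower bound. The weights $\beta_t=1/K$ give $\rho_*^2\le2(1+K^2)^{1/q}$.

(b) Since $u'_t<r/q$, the final value of $R_{11}$ is at most $(1-r/q)^{-q}$. Containment requires $Q_{ii}R_{11}\ge M^2$ for every $i$. Together with $R\succeq I$, this gives the lower bound. The first column covers all edges, so Lemma 7 gives the upper bound. ∎

When rows represent time, input (b) describes a bounded disturbance acting on one channel at each time step. The stepwise scheme raises the batch growth to the power $r$ on this input, whereas the balanced rule at most squares it.

## VIII. Conclusion

We determined the cost in volume of enclosing a Minkowski sum recursively. For vectors, the optimal loss is of order $\sqrt{\log\rho_*}$, and rule (5) attains the best dimension-free constant. For matrices with $q,r\ge2$, a polynomial loss is unavoidable. The optimal exponent is $3/2$ for $2\times2$ matrices and tends to 2 in high dimension, where rule (4) is optimal.

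The exact value of $\gamma(q,r)$ for the other finite matrix sizes remains open. Our construction approaches 2 only in dimensions exponential in a power of $1/\varepsilon$.

## Appendix

The following is a form of the bound of Tang and Zhang [11], with a random-walk construction in the spirit of the blueprint method they use. We give a full proof because Corollary 9 needs both cover sizes as fractions of the number of vertices, and not only their ratio.

**Proposition A.** *For every $\varepsilon>0$ there are $n$, $K_0$, and a random sequence of at most $K_0$ edges on a bipartite vertex set with $n$ vertices per side, such that:*

*(i) every realization has a vertex cover of size at most $(\frac12+\varepsilon)n$;*

*(ii) every online fractional cover ends with $\mathbb E\sum_vy_v\ge(1-\varepsilon)n$.*

*Proof.* Fix an integer $m\ge2$ and $\eta\in(0,1)$, and put $N=3m-2$ and $p=m/N$. Consider simple random walk started at $m$ and stopped at $0$ or $N$. For $j=0$ and for $m\le j\le N$, let $f_j$ be the probability that it visits $j$ within $T$ steps. By the gambler's ruin formula, we can choose $T$ so that
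$$f_0\ge1-p-\eta,\qquad (1-\eta)\frac mj\le f_j\le\frac mj\quad(m\le j\le N).$$
Finally, fix an integer $S>T$.

*Step 1: a coupling of levels.* There is a symmetric nonnegative array $(\pi_{jk})_{m\le j,k<N}$, supported on $j+k\ge N$, with
$$\sum_k\pi_{jk}=\frac m{j(j+1)},\qquad\sum_{j,k}\pi_{jk}=1-p .$$
To construct it, let $u$ range over the real interval $[1/N,1/m]$, equipped with $m$ times Lebesgue measure, and put $u'=1/N+1/m-u$. Let $\pi$ be the image measure under $u\mapsto(j,k)=(\lfloor1/u\rfloor,\lfloor1/u'\rfloor)$. The marginals are as stated, and
$$j+k>\frac4{u+u'}-2=\frac{4Nm}{N+m}-2\ge N-1 .$$

*Step 2: the vertices.* Each side has $n_1=S\,2^{S+T}$ *walkers*, indexed by a starting time $s\in\{1,\dots,S\}$ and a string $x\in\{\pm1\}^{S+T}$. Let $\xi_1,\dots,\xi_{S+T}$ be independent uniform signs.

A walker is at $m$ at time $s$. At the times $t=s+1,\dots,s+T$, it moves by $x_t\xi_t$ if it is on the left side and by $-x_t\xi_t$ if it is on the right side. It stops on reaching $0$ or $N$. It has a *record $j$* at time $t$ if $j\ge m$ and $t$ is the time of its first visit to $j$.

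Whatever the signs $\xi$, exactly $f_Nn_1$ walkers on each side reach $N$, and exactly $f_0n_1$ reach $0$. Add $f_Nn_1$ *leaves* to each side, so that $n=(1+f_N)n_1$.

*Step 3: the edges.* At time $t$ we present the following edges, in a fixed order. Each carries a *load*, which is used only in the analysis.

- Every walker with record $N$ is joined to the first unused leaf on the other side, with load 1.
- If $T<t\le S$, a left walker with record $j<N$ is joined to a right walker with record $k<N$ whenever $j+k\ge N$ and their strings agree after position $t$. This edge has load $(1-\eta)\pi_{jk}/(2^tf_jf_k)$.

These edges depend only on $\xi_1,\dots,\xi_t$.

Let $T<t\le S$, and fix a side and the part of the string after position $t$. Summing over the starting times $t-T,\dots,t$ shows that exactly $2^tf_j$ of these walkers have record $j$ at time $t$. A walker with record $j<N$ therefore receives total load
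$$\frac{1-\eta}{f_j}\cdot\frac m{j(j+1)}\le\frac1{j+1}.$$
The same count shows that the total load of all edges is the deterministic number
$$\Lambda=n_1\big[(1-T/S)(1-\eta)(1-p)+2f_N\big].$$

*Step 4: a small cover.* The walkers that never reach $0$ form a vertex cover. They clearly cover the edges to leaves.

Suppose both ends of an edge between walkers reach $0$. From the time the edge is presented until the first of them reaches $0$, they move in opposite directions. Their positions therefore sum to at least $N$ throughout. When one reaches $0$, the other is at $N$ and stops there, a contradiction.

This cover has size $2(1-f_0)n_1\le2(p+\eta)n_1$.

*Step 5: every online cover is large.* Let $\mu_v(t)$ be the load received by vertex $v$ at time $t$. We claim that
$$\mathbb E\Big[\sum_{t'\ge t}\mu_v(t')\ \Big|\ \xi_1,\dots,\xi_t\Big]\le1. \tag{11}$$
This is clear for leaves and for walkers that reached $N$ before time $t$. For any other walker, let $j\ge m$ be the least level at which it has no record before time $t$. Its conditional probability of reaching a level $i\ge j$ is at most $j/i$. Hence the left side of (11) is at most
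$$\sum_{i=j}^{N-1}\frac j{i(i+1)}+\frac jN=1 .$$

Let $y_v(t)$ be the value of $v$ after the edges of time $t$, with $y_v(0)=0$. Every edge is covered when it is presented, so
$$\Lambda\le\sum_v\sum_t\mu_v(t)y_v(t)=\sum_v\sum_t\big(y_v(t)-y_v(t-1)\big)\sum_{t'\ge t}\mu_v(t').$$
Each increment $y_v(t)-y_v(t-1)$ is nonnegative and is determined by $\xi_1,\dots,\xi_t$. Taking expectations and using (11) gives $\Lambda\le\mathbb E\sum_vy_v$ for the final values.

It remains to choose the parameters. Take $m$ large and $\eta$ small, then $T$ as above, and then $S$ much larger than $T$. In the limit $p\to1/3$ and $\Lambda/n\to1$, while the bound on the cover size, divided by $n$, tends to $\frac{2/3}{4/3}=\frac12$. ∎
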